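# A GRAM–SCHMIDT PROOF OF FIXED-PHASE RECOVERY ON RANDOM SUPPORTS IN INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf\Phi$ have $N$ unit-norm columns and coherence $\mu$, and let $s\ge1$. Li, Oymak and Hassibi proved that if $\sqrt{\mu^2ms\log N}+m\|\mathbf\Phi\|_2^2/N$ is below an absolute constant, then basis pursuit recovers an $m$-sparse vector with uniformly random support and phases fixed in advance, with probability at least $1-N^{-s}$. Their proof depends on Tropp's theorem on the singular values of random subdictionaries. We give a short proof that uses only Gram–Schmidt orthogonalization and scalar tail bounds. The dual vector is built as a martingale, one column at a time, and the only result used without proof is Azuma's inequality. The same lemmas give their theorem for two orthonormal bases, where one basis carries a fixed support with random phases and the other a random support with fixed phases.

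***Index Terms*—** basis pursuit, incoherent dictionary, dual certificate, Gram–Schmidt process, martingale

## 1. INTRODUCTION

Given $\mathbf y=\mathbf\Phi\mathbf x$ with $\mathbf\Phi\in\mathbb C^{d\times N}$ and $\mathbf x$ sparse, *basis pursuit* [1] estimates $\mathbf x$ by solving

$$\min\|\tilde{\mathbf x}\|_1\quad\text{subject to}\quad\mathbf\Phi\tilde{\mathbf x}=\mathbf y.\tag{P1}$$

We say that $\mathbf x$ is *recovered* if it is the only minimizer. Throughout, $\mathbf\Phi$ is deterministic and the randomness lies in the signal.

**Background:** For a dictionary of coherence $\mu$, worst-case guarantees stop at sparsity of order $1/\mu$ [2]. Candès and Romberg [3], for pairs of bases, and Tropp [4], for general dictionaries, went much further by drawing both the support and the phases at random. Li, Oymak and Hassibi [5] then showed that Tropp's sparsity condition for general dictionaries, with a smaller constant, suffices when only the support is random. Their proof combines a singular value theorem from [4] with a concentration inequality for random subsets.

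**Contributions:** We prove both theorems of [5] without either ingredient. Theorems 6.1 and 6.2 below have the sparsity conditions and failure probabilities stated in [5], with explicit, unoptimized values for the absolute constants. The argument has two steps.

1. Draw columns one at a time. As long as every undrawn column has squared projection at most $\varepsilon$ on the current span, a new draw increases these squared projections by only $O(\mu^2+\varepsilon^2)$. The increments are so small that a scalar Chernoff bound keeps the projections below $\varepsilon$ (Lemma 4.2).
2. Move a vector $\mathbf h$ along the Gram–Schmidt directions of the drawn columns. Each move has mean zero and settles one entry of $\mathbf\Phi^*\mathbf h$ permanently. By Pythagoras, the squared moves of any unsettled entry sum to $O(\varepsilon)$, so that entry stays small (Lemma 5.2).

No decoupling, symmetrization, matrix concentration or pseudoinverse is involved.

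## 2. BACKGROUND AND NOTATION

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\mathrm{sgn}(z)=z/|z|$ for $z\neq0$. Logarithms are natural. A *dictionary* is a matrix $\mathbf\Phi=[\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_N]\in\mathbb C^{d\times N}$ with $\|\boldsymbol\varphi_j\|_2=1$ for all $j$, and its *coherence* is $\mu=\max_{i\ne j}|\boldsymbol\varphi_i^*\boldsymbol\varphi_j|$.

For a sequence of distinct indices $i_1,\dots,i_n$, let $\Gamma_k=\{i_1,\dots,i_k\}$. Let $\mathbf P_k$ be the orthogonal projection onto the span of the columns indexed by $\Gamma_k$, with $\mathbf P_0=0$. The Gram–Schmidt vectors

$$\mathbf r_k=\boldsymbol\varphi_{i_k}-\mathbf P_{k-1}\boldsymbol\varphi_{i_k}$$

satisfy

$$\boldsymbol\varphi_{i_k}^*\mathbf r_k=\|\mathbf r_k\|_2^2,\qquad\boldsymbol\varphi_{i_k}^*\mathbf r_l=0\quad(l>k).\tag{1}$$

If $\mathbf r_1,\dots,\mathbf r_k$ are nonzero, then

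$$\|\mathbf P_k\boldsymbol\varphi_j\|_2^2=\sum_{l\le k}\frac{|\mathbf r_l^*\boldsymbol\varphi_j|^2}{\|\mathbf r_l\|_2^2}.\tag{2}$$

**Definition 2.1.** *Let $0<\varepsilon<1$. The sequence $i_1,\dots,i_n$ is* $\varepsilon$-separated *if $\|\mathbf P_k\boldsymbol\varphi_j\|_2^2\le\varepsilon$ for all $k\le n$ and all $j\notin\Gamma_k$.*

If the first $k-1$ terms of a sequence are $\varepsilon$-separated, then

$$\|\mathbf r_l\|_2^2=1-\|\mathbf P_{l-1}\boldsymbol\varphi_{i_l}\|_2^2\ge1-\varepsilon\qquad(l\le k).\tag{3}$$

In particular, an $\varepsilon$-separated sequence indexes linearly independent columns.

## 3. PREVIOUS WORK

The proof in [5] rests on Theorem B of [4]. We state it, in the form used in [5], for comparison only.

**Theorem 3.1** (Tropp). *There is a constant $c>0$ with the following property. Let $\mathbf\Phi$ be a dictionary, let $\mathbf\Phi_T$ consist of $m$ of its columns chosen uniformly at random, and let $s\ge1$. If $\sqrt{\mu^2ms\log(m+1)}+m\|\mathbf\Phi\|_2^2/N\le c\delta$, then*

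$$\mathbb P\{\|\mathbf\Phi_T^*\mathbf\Phi_T-I\|_2\ge\delta\}\le m^{-s}.$$

Its proof uses decoupling and the noncommutative Khintchine inequality. Later conditioning results, under somewhat different hypotheses, combine decoupling with the matrix Chernoff inequality [6] or the matrix Freedman inequality [7].

Li, Oymak and Hassibi apply Theorem 3.1 to the support together with $2m$ extra random indices. They use the pseudoinverse to interpolate the weights $1$ on the support and $-1/2$ on the extra indices, and control the remaining entries by a symmetrization lemma. The shortest alternative we know of is the derandomization argument of Candès, Li, Ma and Wright [8, Sections 2.1–2.2]: recover a larger signal with random signs, then delete the entries whose signs are wrong. That route needs a random-sign theorem first, and so it still depends on Theorem 3.1.

Both routes are short once Theorem 3.1 is granted. Our simplification is to remove the need for it. The dual vector constructed below requires only separation, which concerns one column at a time and has a direct scalar proof. We neither use nor prove a singular value bound for the selected columns.

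Several ideas are borrowed:

- The tripled support and the weights $1,-1/2$ come from [5].
- Letting random signs select the support follows [8].
- Barg, Mazumdar and Wang [9] reveal random columns one at a time to bound $\sum_k|\boldsymbol\varphi_{i_k}^*\boldsymbol\varphi_j|^2$ with a scalar martingale. Lemma 4.2 does this for the projection onto their span.
- Freezing coordinates by mean-zero steps, with the variance controlled by orthogonality, is the principle of the Gram–Schmidt walk in discrepancy theory [10, 11].
- Dual vectors are also built iteratively, by a different mechanism, in Gross's golfing scheme [12].

Recent work of Chen et al. reaches linear sparsity on random supports in other settings: randomly subsampled unitary matrices with small entries [13], and, asymptotically and with random phases, matrices whose row-space projection satisfies an $\ell_4$ condition [14].

## 4. CONCENTRATION INEQUALITIES

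Azuma's inequality [15] says that real martingale differences with $|X_k|\le b_k$, for constants with $\sum_kb_k^2\le B$, satisfy $\mathbb P\{|\sum_kX_k|\ge t\}\le2e^{-t^2/(2B)}$ for $t>0$. A complex number of modulus at least $t$ has a real or imaginary part of modulus at least $t/\sqrt2$, which gives the following form.

**Lemma 4.1** (Complex Azuma inequality). *If $X_1,\dots,X_n$ are complex martingale differences with $|X_k|\le b_k$, for constants with $\sum_kb_k^2\le B$, then for $t>0$,*

$$\mathbb P\Big\{\Big|\sum_kX_k\Big|\ge t\Big\}\le4e^{-t^2/(4B)}.$$

The next lemma is the first step of the proof.

**Lemma 4.2.** *Let $0<\varepsilon\le1/2$ and $8n\mu^2\le\varepsilon$. Let $i_1,\dots,i_n$ be distinct random indices such that, for all $k\le n$ and $\mathbf v\in\mathbb C^d$,*

$$\mathbb E\big[\,|\boldsymbol\varphi_{i_k}^*\mathbf P_{k-1}\mathbf v|^2\;\big|\;i_1,\dots,i_{k-1}\big]\le\frac{\|\mathbf P_{k-1}\mathbf v\|_2^2}{32n}.\tag{4}$$

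*Then the sequence is $\varepsilon$-separated with probability at least $1-Ne^{-1/(16\varepsilon)}$.*

Since $\sum_i|\boldsymbol\varphi_i^*\mathbf u|^2\le\|\mathbf\Phi\|_2^2\|\mathbf u\|_2^2$ for every $\mathbf u$, condition (4) holds at step $k$ whenever $i_k$, given the past, is uniform on a set of at least $32n\|\mathbf\Phi\|_2^2$ indices.

*Proof.* Define

$$Y_{kj}=|\boldsymbol\varphi_{i_k}^*\mathbf P_{k-1}\boldsymbol\varphi_j|^2$$

if $i_1,\dots,i_{k-1}$ is $\varepsilon$-separated and $j\notin\Gamma_{k-1}$, and $Y_{kj}=0$ otherwise. Which case applies is determined by $i_1,\dots,i_{k-1}$. In the first case, $\mathbf P_{k-1}\boldsymbol\varphi_{i_k}$ and $\mathbf P_{k-1}\boldsymbol\varphi_j$ both have squared norm at most $\varepsilon$. Hence, by Cauchy–Schwarz and (4),

$$Y_{kj}\le\varepsilon^2,\qquad\mathbb E[Y_{kj}\mid i_1,\dots,i_{k-1}]\le\frac{\varepsilon}{32n}.$$

As $e^t\le1+2t$ on $[0,1]$, the conditional mean of $\exp(Y_{kj}/\varepsilon^2)$ is at most $e^{1/(16n\varepsilon)}$. Iterating over $k$ and applying Markov's inequality,

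$$\mathbb P\Big\{\sum_{k\le n}Y_{kj}\ge\frac\varepsilon8\Big\}\le e^{-1/(8\varepsilon)}\,e^{1/(16\varepsilon)}=e^{-1/(16\varepsilon)}.$$

So, with the stated probability, $\sum_kY_{kj}<\varepsilon/8$ for every $j$.

On this event we prove separation by induction, starting from the empty sequence. Suppose $i_1,\dots,i_{k-1}$ is $\varepsilon$-separated, and let $j\notin\Gamma_k$. For $l\le k$,

$$|\mathbf r_l^*\boldsymbol\varphi_j|^2=|\boldsymbol\varphi_{i_l}^*\boldsymbol\varphi_j-\boldsymbol\varphi_{i_l}^*\mathbf P_{l-1}\boldsymbol\varphi_j|^2\le2\mu^2+2Y_{lj},$$

and $\|\mathbf r_l\|_2^2\ge1/2$ by (3). Now (2) gives

$$\|\mathbf P_k\boldsymbol\varphi_j\|_2^2\le4n\mu^2+4\sum_{l\le k}Y_{lj}\le\frac\varepsilon2+\frac\varepsilon2=\varepsilon.\qquad\square$$

## 5. $\ell_1$-DUALITY

The following criterion is due to Fuchs [16] and, over $\mathbb C$, to Tropp [17]. We include its short proof.

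**Lemma 5.1.** *Let $\mathbf x$ have support $T$, and let the columns indexed by $T$ be linearly independent. Suppose some $\mathbf h\in\mathbb C^d$ satisfies $\boldsymbol\varphi_j^*\mathbf h=\mathrm{sgn}(x_j)$ for $j\in T$ and $|\boldsymbol\varphi_j^*\mathbf h|<1$ for $j\notin T$. Then $\mathbf x$ is recovered.*

*Proof.* If $\mathbf\Phi\tilde{\mathbf x}=\mathbf\Phi\mathbf x$, then

$$\|\mathbf x\|_1=\mathbf h^*\mathbf\Phi\mathbf x=\mathbf h^*\mathbf\Phi\tilde{\mathbf x}\le\sum_j|\boldsymbol\varphi_j^*\mathbf h|\,|\tilde x_j|\le\|\tilde{\mathbf x}\|_1.$$

Equality forces $\tilde{\mathbf x}$ to vanish outside $T$, and then $\tilde{\mathbf x}=\mathbf x$ by linear independence. $\square$

The second step constructs the dual vector $\mathbf h$.

**Lemma 5.2.** *Fix an $\varepsilon$-separated sequence $i_1,\dots,i_n$ with $\varepsilon\le1/9$, and fix $\boldsymbol\beta\in\mathbb C^N$ with all $|\beta_j|=1$. Let $\xi_1,\dots,\xi_n$ be independent, zero-mean complex random variables with $|\xi_k|\le1$. With probability at least $1-4Ne^{-1/(72\varepsilon)}$, there are $\mathbf h\in\mathbb C^d$ and numbers $a_k$ with $|a_k|<1/3$ such that*

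$$\begin{aligned}\boldsymbol\varphi_{i_k}^*\mathbf h&=\xi_k\beta_{i_k}+(1-\xi_k)a_k&&(1\le k\le n),\\|\boldsymbol\varphi_j^*\mathbf h|&<1/3&&(j\notin\Gamma_n).\end{aligned}\tag{5}$$

*Moreover, $a_k=0$ whenever $\mathbf P_{k-1}\boldsymbol\varphi_{i_k}=0$.*

*Proof.* Starting from $\mathbf h_0=0$, set

$$a_k=\boldsymbol\varphi_{i_k}^*\mathbf h_{k-1},\qquad\mathbf h_k=\mathbf h_{k-1}+\xi_kc_k\frac{\mathbf r_k}{\|\mathbf r_k\|_2^2},$$

where $c_k=\beta_{i_k}-a_k$ if $|a_k|<1/3$, and $c_k=0$ otherwise. Let $\mathbf h=\mathbf h_n$. The last assertion holds because $\mathbf h_{k-1}$ lies in the range of $\mathbf P_{k-1}$.

Fix $j$, and let $K=K(j)$ be the largest $k\in\{0,\dots,n\}$ with $j\notin\Gamma_k$. This index is not random. Each $c_k$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $|c_k|\le4/3$. Thus $\boldsymbol\varphi_j^*\mathbf h_K$ is a sum of $K$ martingale differences bounded by $b_k=\frac43|\boldsymbol\varphi_j^*\mathbf r_k|/\|\mathbf r_k\|_2^2$. By (2) and (3),

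$$\sum_{k\le K}b_k^2\le\frac{16}{9}\cdot\frac{\|\mathbf P_K\boldsymbol\varphi_j\|_2^2}{1-\varepsilon}\le2\varepsilon.$$

Lemma 4.1 and a union bound show that, with the stated probability, $|\boldsymbol\varphi_j^*\mathbf h_{K(j)}|<1/3$ for every $j$.

For $j\notin\Gamma_n$, this is the second line of (5). For $j=i_k$, it says that $|a_k|<1/3$, and then (1) gives

$$\boldsymbol\varphi_{i_k}^*\mathbf h=\boldsymbol\varphi_{i_k}^*\mathbf h_k=a_k+\xi_k(\beta_{i_k}-a_k).\qquad\square$$

## 6. MAIN RESULTS

The two theorems are numbered as in [5]. In the proofs, a *coin* is a random variable equal to $1$ with probability $1/3$ and to $-1/2$ otherwise, so its mean is zero. The number of ones among $3m$ independent coins is binomial with mode $m$. It therefore equals $m$ with probability at least $1/(3m+1)\ge1/(4m)$.

**Theorem 6.1.** *Let $\mathbf\Phi\in\mathbb C^{d\times N}$ be a dictionary of coherence $\mu$, and fix $\boldsymbol\beta\in\mathbb C^N$ with all $|\beta_j|=1$. Suppose that $m\ge1$, $s\ge1$ and*

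$$\sqrt{\mu^2ms\log N}+\frac mN\|\mathbf\Phi\|_2^2\le\frac1{100}.$$

*Draw $T$ uniformly from the $m$-subsets of $\{1,\dots,N\}$. With probability at least $1-N^{-s}$, (P1) recovers every $\mathbf x$ with support $T$ and $\mathrm{sgn}(x_j)=\beta_j$ on $T$.*

*Proof.* Put $n=3m$ and $\varepsilon=1/(216s\log N)$. Since $\|\mathbf\Phi\|_2\ge1$, the hypothesis gives $N\ge100m$ and

$$8n\mu^2\le\frac{24}{10^4s\log N}\le\varepsilon\le\frac19,\qquad N-n\ge97m\|\mathbf\Phi\|_2^2\ge32n\|\mathbf\Phi\|_2^2.$$

Draw $i_1,\dots,i_n$ uniformly without replacement. By the last inequality, (4) holds. Independently, toss independent coins $\xi_1,\dots,\xi_n$, and let $S=\{i_k:\xi_k=1\}$.

Apply Lemma 4.2, and then Lemma 5.2 conditionally on the sequence. Outside an event of probability at most

$$Ne^{-1/(16\varepsilon)}+4Ne^{-1/(72\varepsilon)}\le5N^{1-3s},$$

the drawn columns are linearly independent and (5) holds. In that case:

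- if $j=i_k$ and $\xi_k=1$, then $\boldsymbol\varphi_j^*\mathbf h=\beta_j$;
- if $j=i_k$ and $\xi_k=-1/2$, then $|\boldsymbol\varphi_j^*\mathbf h|<\frac12+\frac32\cdot\frac13=1$;
- if $j\notin\Gamma_n$, then $|\boldsymbol\varphi_j^*\mathbf h|<1/3$.

By Lemma 5.1, every vector with support $S$ and phases given by $\boldsymbol\beta$ is then recovered.

Conditioned on $|S|=m$, the set $S$ has the law of $T$. Since $\mathbb P\{|S|=m\}\ge1/(4m)$, the failure probability for $T$ is at most

$$20mN^{1-3s}\le N^{2-3s}\le N^{-s}.\qquad\square$$

In the second theorem, the random phases need only be independent with mean zero. This includes the uniform phases assumed in [5].

**Theorem 6.2.** *Let $d\ge3$, and let $\mathbf\Phi\in\mathbb C^{d\times2d}$ be the concatenation of two orthonormal bases, with coherence $\mu$. Suppose that $m_1,m_2\ge1$, $s\ge1$ and*

$$\mu^2(m_1+m_2)s\log d\le\frac1{6000}.$$

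*Fix $T_1\subseteq\{1,\dots,d\}$ of size $m_1$, and draw $T_2$ uniformly from the $m_2$-subsets of $\{d+1,\dots,2d\}$. Let $\boldsymbol\beta\in\mathbb C^{2d}$ have entries of modulus one. Assume that $\beta_{d+1},\dots,\beta_{2d}$ are fixed, and that $\beta_1,\dots,\beta_d$ are independent, have mean zero and are jointly independent of $T_2$. With probability at least $1-d^{-s}$, (P1) recovers every $\mathbf x$ with support $T_1\cup T_2$ and $\mathrm{sgn}(x_j)=\beta_j$ on that set.*

*Proof.* Here $\|\mathbf\Phi\|_2^2=2$, and $\mu^2\ge1/d$ by Parseval's identity. Hence $m_1+m_2\le d/6000$. Put $n=m_1+3m_2$ and $\varepsilon=1/(216s\log d)$. Then

$$8n\mu^2\le\frac{24}{6000s\log d}\le\varepsilon\le\frac19,\qquad d-n\ge64n=32n\|\mathbf\Phi\|_2^2.$$

Let $i_1,\dots,i_{m_1}$ list $T_1$, and draw the other $3m_2$ indices uniformly without replacement from the second basis, independently of $\boldsymbol\beta$. For $k\le m_1$, orthonormality gives $\mathbf P_{k-1}\boldsymbol\varphi_{i_k}=0$, so the left side of (4) vanishes. For $k>m_1$, (4) follows from the bound on $d-n$. Thus Lemma 4.2 applies.

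Take $\xi_k=\beta_{i_k}$ for $k\le m_1$, and fresh independent coins for $k>m_1$. Let $S=\{i_k:k>m_1,\ \xi_k=1\}$. Conditionally on the sequence, apply Lemma 5.2 with the fixed phase vector $(1,\dots,1,\beta_{d+1},\dots,\beta_{2d})$. Outside an event of probability at most $10d^{1-3s}$, the listed columns are linearly independent and (5) holds for this phase vector.

For $k\le m_1$ we have $a_k=0$, so $\boldsymbol\varphi_{i_k}^*\mathbf h=\xi_k=\beta_{i_k}$. Every index outside $T_1$ falls under one of the three cases in the preceding proof. Lemma 5.1 therefore gives recovery on $T_1\cup S$.

The event $|S|=m_2$ depends only on the coins. Conditioned on it, $(\boldsymbol\beta,S)$ has the law of $(\boldsymbol\beta,T_2)$. So the failure probability is at most

$$40m_2d^{1-3s}\le d^{2-3s}\le d^{-s}.\qquad\square$$

## 7. REFERENCES

[1] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, pp. 33–61, 1998.

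[2] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2845–2862, 2001.

[3] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, pp. 227–254, 2006.

[4] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[5] C. T. Li, S. Oymak, and B. Hassibi, "Deterministic phase guarantees for robust recovery in incoherent dictionaries," in *Proc. IEEE ICASSP*, 2012.

[6] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statist. Probab. Lett.*, vol. 82, pp. 1479–1487, 2012.

[7] K. Schnass, "Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary," arXiv:2606.24323.

[8] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

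[9] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345.

[10] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," arXiv:1708.01079.

[11] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," arXiv:1911.03071.

[12] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory*, vol. 57, pp. 1548–1566, 2011.

[13] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[14] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[15] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, pp. 357–367, 1967.

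[16] J. J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1341–1344, 2004.

[17] J. A. Tropp, "Recovery of short, complex linear combinations via $\ell_1$ minimization," *IEEE Trans. Inform. Theory*, vol. 51, pp. 1568–1570, 2005.
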